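\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\TV}{d_{TV}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Effect of Variance Estimation on the Joint Distribution of Thresholding and Lasso Estimators in Gaussian Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much the distribution of a thresholding or Lasso-type estimator changes when the error variance used in its tuning is estimated. P\"otscher and Schneider (2011) gave a condition under which the change vanishes, uniformly in the parameters, for one coordinate of a thresholding estimator. We treat the entire vector, for any full-rank design and any number $k<n$ of regressors. For hard-thresholding, soft-thresholding, and the Lasso we find the worst-case total variation distance up to absolute constants whenever the thresholds are at least one standard error. The same is achieved for adaptive soft-thresholding, up to a logarithm that is absent for well-conditioned designs. Under consistent tuning we obtain the exact asymptotic value for soft-thresholding and the Lasso and, under a logarithmic side condition, for adaptive soft-thresholding. For the adaptive Lasso with fixed $k$ the worst-case order in the degrees of freedom is only $(n-k)^{-1/4}$, and it is attained at nearly orthogonal designs.
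\end{abstract}

\section{Introduction}

We compare two versions of a thresholding or Lasso-type estimator in a Gaussian linear model with $n$ observations and $k<n$ regressors. The feasible version is tuned with the usual estimator $\hat\sigma^2$ of the error variance, and the infeasible version with the true value $\sigma^2$. Much of the distribution theory concerns the infeasible version. This is so for the results of P\"otscher and Leeb (2009) and P\"otscher and Schneider (2009) on orthogonal designs. It is also so for the finite-sample distribution of the Lasso (Tibshirani (1996)) in Zhou (2014) and Ewald and Schneider (2020), and for the moving-parameter limits of the adaptive Lasso (Zou (2006)) in Amann and Schneider (2023), all of which have non-random tuning parameters. Such results carry over to the feasible version if the two distributions are close in total variation, uniformly in the parameters.

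The closest earlier result is Theorem 30 of P\"otscher and Schneider (2011). It states that the two distributions of the $i$-th coordinate of a thresholding estimator merge uniformly if $n\eta_i^2/(n-k)\to0$, where $\eta_i$ is the tuning parameter. The distance is total variation for hard- and soft-thresholding. For adaptive soft-thresholding it is the supremum distance between distribution functions, and total variation is left open in a footnote. The theorem states no rate and does not cover joint distributions. The Lasso and the adaptive Lasso with non-orthogonal design are examined in that paper only by simulation. Related results for post-model-selection estimators in fixed dimension are due to Leeb and P\"otscher (2003) and Leeb (2006). Confidence sets with unknown variance are treated by Schneider (2016) and Ewald and Schneider (2018). For Gaussian random designs, Miolane and Montanari (2021) and Celentano, Montanari, and Wei (2023) describe the Lasso uniformly in the penalty level, but in senses weaker than total variation.

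The present paper sharpens Theorem 30 to two-sided finite-sample bounds, extends it from one coordinate to the whole vector, and includes the Lasso and the adaptive Lasso with arbitrary design. To describe the results, suppose for now that all coordinates have the same threshold $t=n^{1/2}\eta\ge1$, measured in standard errors, and that the design has a bounded condition number. Put $m=n-k$. The worst-case total variation distance then has the order
\[
\min\Bigl(1,\frac{kt}{m^{1/2}}\Bigr)\quad\text{for hard-thresholding},\qquad
\min\Bigl(1,\frac{kt^2}{m}\Bigr)\quad\text{for (adaptive) soft-thresholding and the Lasso}.
\]
For a general design, $kt^2$ is replaced by the maximum $K$ of an explicit quadratic form over a box. The main conclusions are the following.

\begin{itemize}
\item Already for one coordinate, the distance for soft- and adaptive soft-thresholding is of the order of the square of that for hard-thresholding. In particular, the question left open for adaptive soft-thresholding has a positive answer.

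\item For the whole vector, the estimators no longer share one condition for closeness. With a well-conditioned design and $t^2=2\log k$, hard-thresholding requires $k^2\log k=o(n)$, while the other three estimators just named require $k\log k=o(n)$. Both conditions are also sufficient.

\item Under consistent tuning, the distance for soft-thresholding and the Lasso is asymptotically equivalent to the distance between $N(0,1)$ and $N(0,1+K/(2m))$, for every sequence of designs.

\item The adaptive Lasso behaves differently from its thresholding counterpart. For fixed $k$ its distance is $O(t/m^{1/4})$, and this order is attained. Variance estimation can thus matter in the limit even if $k$ is fixed and $\eta\to0$.
\end{itemize}

Section \ref{model} sets up the problem. Section \ref{FS} contains the finite-sample bounds and Section \ref{LS} the large-sample results. The adaptive Lasso is the subject of Section \ref{AL}. The proofs are collected in Section \ref{proofs}.

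\section{The Model and the Estimators}\label{model}

Let $Y\sim N(X\theta,\sigma^2I_n)$, where $X$ is a non-random $n\times k$ matrix of rank $k$ and $m=n-k\ge1$. Let $\hat\theta_{LS}$ be the least-squares estimator, $\hat\sigma^2=\|Y-X\hat\theta_{LS}\|_2^2/m$, and $\xi_i=((X^\top X/n)^{-1})_{ii}^{1/2}$. Given tuning parameters $\eta_i>0$, put
\[
t_i=n^{1/2}\eta_i,\qquad Z_i=\frac{n^{1/2}\hat\theta_{LS,i}}{\sigma\xi_i},\qquad
\mu_i=\frac{n^{1/2}\theta_i}{\sigma\xi_i},\qquad \hat s=\frac{\hat\sigma}{\sigma}.
\]
Then $Z\sim N(\mu,R)$, where $R$ is the correlation matrix of $\hat\theta_{LS}$, and $m\hat s^2\sim\chi^2_m$ is independent of $Z$. Every positive definite correlation matrix arises from some design. Write $\Omega=R^{-1}$ and $|x|_\Omega^2=x^\top\Omega x$.

For $s>0$ define maps from $\R^k$ to $\R^k$ by
\begin{align*}
T_{H,s}(z)_i&=z_i\mathbf 1(|z_i|>st_i),\\
T_{S,s}(z)_i&=\sign(z_i)(|z_i|-st_i)_+,\\
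T_{AS,s}(z)_i&=z_i(1-s^2t_i^2/z_i^2)_+,\\
T_{L,s}(z)&=\argmin_x\Bigl\{\tfrac12|z-x|_\Omega^2+s\sum_it_i|x_i|\Bigr\},\\
T_{AL,s}(z)&=\argmin_x\Bigl\{\tfrac12|z-x|_\Omega^2+s^2\sum_it_i^2|x_i|/|z_i|\Bigr\}.
\end{align*}
In the two adaptive cases the $i$-th coordinate is zero if $z_i=0$. After multiplication of the $i$-th coordinate by $\sigma\xi_i/n^{1/2}$, the vectors $T_{e,\hat s}(Z)$ are the feasible hard-, soft-, and adaptive soft-thresholding, Lasso, and adaptive Lasso estimators of P\"otscher and Schneider (2011), and the $T_{e,1}(Z)$ are their infeasible versions. On the original scale the thresholds are $\hat\sigma\xi_i\eta_i$. The penalties added to the residual sum of squares are $2n\hat\sigma\sum_i\eta_i|\theta_i|/\xi_i$ and $2n\hat\sigma^2\sum_i\eta_i^2|\theta_i|/|\hat\theta_{LS,i}|$.

Let $\TV$ be the supremum over Borel sets of the difference between two distributions. We study
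\[
\Delta_e=\sup_{\mu\in\R^k}\TV\bigl(T_{e,\hat s}(Z),T_{e,1}(Z)\bigr),\qquad e\in\{H,S,AS,L,AL\}.
\]
Since $\TV$ is invariant under bijective affine maps, $\Delta_e$ is also the supremum over $(\theta,\sigma)$ of the distance between the two estimators under any non-random centering and scaling.

The design enters through the following quantities. With $B=\prod_i[-t_i,t_i]$, let
\[
K_S=K_{AS}=\max_{b\in B}b^\top\Omega b,\qquad K_L=\max_{b\in B}b^\top Rb.
\]
Averaging over the vertices of $B$ and using $\Omega_{ii}\ge R_{ii}=1$ gives the first inequality in
\begin{equation}\label{Kbounds}
\|t\|_2^2\le K_e\le\cond(R)\|t\|_2^2,
\end{equation}
where $\cond(R)=\lambda_{\max}(R)/\lambda_{\min}(R)$. The second holds because $\lambda_{\min}(R)\le1\le\lambda_{\max}(R)$. We also put
\[
t_*=\min_it_i,\qquad \tau=\min(k,\|t\|_1),\qquad D=\min(k,\cond(R)).
\]
In asymptotic statements $k$, $X$, and the $\eta_i$ may all depend on $n$. The standard normal density is denoted by $\phi$.

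\begin{remark}\label{sub}\normalfont
\emph{(Subvectors)} The proofs use no relation between $m$ and the dimension of $Z$. The results for the three thresholding estimators therefore apply to any subvector: one restricts $R$ and $t$ to the chosen coordinates, replaces $k$ by their number, and leaves $m$ unchanged.
\end{remark}

\section{Finite-Sample Closeness of Distributions}\label{FS}

\subsection{Hard-Thresholding}

For hard-thresholding the order of the distance does not depend on the design.

\begin{theorem}\label{hard}
There are absolute constants $c,C>0$ such that, for every design and all tuning parameters,
\[
c\min\bigl(1,\|t\|_1/m^{1/2}\bigr)\le\Delta_H\le C\min\bigl(1,\|t\|_1/m^{1/2}\bigr).
\]
\end{theorem}

\subsection{Soft-Thresholding, Adaptive Soft-Thresholding, and the Lasso}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following holds for every design and all tuning parameters.

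(a) For $e\in\{S,AS,L\}$,
\[
\Delta_e\le C\,\frac{K_e+\tau+(K_e+\tau)^{1/2}}{m}.
\]
In particular, $\Delta_e\le 4CK_e/m$ if $\|t\|_2^2\ge k$.

(b) For $e\in\{S,L\}$, $\Delta_e\ge c\min(1,K_e/m)$.

(c) $\displaystyle\Delta_{AS}\ge c\min\Bigl(1,\ \frac{K_{AS}}{m},\ \frac{K_{AS}}{m}\cdot\frac{t_*^2}{\log(2D)}\Bigr)$.
\end{theorem}

The two theorems differ for the following reason. The range of $T_{H,s}$ depends on $s$, so a fluctuation of $\hat s$, which has size $m^{-1/2}$, puts mass where the infeasible estimator has none. For the estimators in Theorem \ref{main} a change of $s$ can be undone by a deformation of the data. Its first-order effect then cancels on averaging over $\hat s$.

\begin{remark}\normalfont
\emph{(One coordinate)} By Remark \ref{sub}, the distance for the $i$-th coordinate is $O(t_i/m^{1/2})$ for hard-thresholding, and $O((t_i^2+t_i^{1/2})/m)$ for soft- and adaptive soft-thresholding. Both bounds vanish if $t_i^2/m\to0$. This gives Theorem 30 of P\"otscher and Schneider (2011), now in total variation for all three estimators. For $t_i\ge1$ the exact orders are $\min(1,t_i/m^{1/2})$ and $\min(1,t_i^2/m)$, respectively.
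\end{remark}

\begin{remark}\normalfont
\emph{(Lasso versus soft-thresholding)} Suppose all $t_i$ equal $t\ge1$ and all off-diagonal entries of $R$ equal $1/2$. Then $K_S\le2kt^2$, whereas $K_L=k(k+1)t^2/2$. The Lasso then needs as many degrees of freedom, in order, as hard-thresholding. It never needs more when $t_*\ge1$, because $K_L\le\|t\|_1^2$ for every design.
\end{remark}

\section{Large-Sample Closeness of Distributions}\label{LS}

We first record when known-variance results transfer to the feasible estimator.

\begin{corollary}\label{iff}
(a) $\Delta_H\to0$ if and only if $\|t\|_1^2/m\to0$.

(b) Let $e\in\{S,L\}$ and $\liminf t_*>0$, or let $e=AS$ and $\liminf t_*^2/\log(2D)>0$. Then $\Delta_e\to0$ if and only if $K_e/m\to0$.
\end{corollary}

Under consistent tuning the constants can be identified as well. Define
\[
\Psi(\gamma)=\TV\bigl(N(0,1),N(0,1+\gamma)\bigr).
\]
This function is continuous and tends to $1$ as $\gamma\to\infty$. As $\gamma\to0$, the crossing points of the two densities tend to $\pm1$, and $\Psi(\gamma)/\gamma\to\phi(1)$.

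\begin{theorem}\label{exact}
Let $e\in\{S,L\}$ and $K_e/k\to\infty$, or let $e=AS$ and $t_*^2/\log(2D)\to\infty$. Then
\[
\frac{\Delta_e}{\Psi(K_e/(2m))}\to1.
\]
\end{theorem}

By (\ref{Kbounds}), $K_e/k\to\infty$ holds for every sequence of designs if $t_*\to\infty$. No assumption is made on $m$. If $K_e/m\to0$, the theorem gives $\Delta_e\sim\phi(1)K_e/(2m)$, and if $K_e/m\to\infty$, it gives $\Delta_e\to1$. As an intermediate example, take an orthogonal design with $t_i^2=2\log k$ and $(k\log k)/n\to\gamma\in(0,\infty)$. Then $\Delta_S=\Delta_L$ and $\Delta_{AS}$ converge to $\Psi(\gamma)$, although the distance for each single coordinate tends to zero.

\section{The Adaptive Lasso}\label{AL}

For orthogonal designs the adaptive Lasso equals adaptive soft-thresholding, so one might expect an analogue of Theorem \ref{main}. This fails.

\begin{theorem}\label{alasso}
Suppose all $t_i$ equal a number $t\ge1$.

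(a) For every design, $\Delta_{AL}\le C\min(1,t/m^{1/4})$, where $C$ depends only on $k$ and on an upper bound for $\cond(R)$.

(b) Let $k\ge11$. Suppose $R_{1j}=R_{j1}=3/(k-1)$ for $j\ge2$ and all other off-diagonal entries of $R$ vanish. There are $c>0$ and $t_0$, depending only on $k$, such that
\[
\Delta_{AL}\ge c\min(1,t/m^{1/4})\qquad\text{for all }t\ge t_0\text{ and }m\ge1.
\]
\end{theorem}

The matrix in (b) has eigenvalues $1$ and $1\pm3(k-1)^{-1/2}$, so it is as close to the identity as desired for large $k$. Fix such a matrix, and let $\eta\to0$ with $n^{1/2}\eta\to\infty$. Then $\Delta_S$, $\Delta_{AS}$, and $\Delta_L$ have order $\eta^2$, and $\Delta_H$ has order $\eta$. In contrast, $\Delta_{AL}$ has order $\min(1,n^{1/4}\eta)$ and need not vanish.

The cause is that a coordinate of the adaptive Lasso can have the sign opposite to that of the least-squares estimator. Where this happens, the map $T_{AL,s}$ can fold. Probability accumulates along the image of the fold, and that image moves with $s$.

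\begin{remark}\normalfont
\emph{(Scope)} The bounds in Theorem \ref{main} need not match if the thresholds tend to zero, and we do not know whether the logarithm in part (c) is needed. We have not determined how the constants in Theorem \ref{alasso} depend on $k$. For the Lasso and the adaptive Lasso the upper bounds apply to all marginals, but the lower bounds concern the whole vector.
\end{remark}

\section{Proofs}\label{proofs}

Throughout, $\varepsilon=Z-\mu$, $V=\hat s^2$, $h=s-1$, and $\hat h=\hat s-1$. Integration over $\hat s$ alone is written $E_{\hat s}$. The facts about $\hat s$ in Lemma \ref{chi} of the Appendix are used without further reference. When $e$ is fixed we write $T_s$ and $K$ for $T_{e,s}$ and $K_e$. In Sections \ref{pFS} and \ref{pLS}, $c$ and $C$ are positive absolute constants whose values may change.

\subsection{Proofs for Section \ref{FS}}\label{pFS}

\textbf{Proof of Theorem \ref{hard}:} The two estimators agree unless some $|Z_i|$ lies between $t_i$ and $\hat st_i$. The density of $|Z_i|$ is at most $1$, so this has probability at most $\|t\|_1E|\hat h|\le C\|t\|_1/m^{1/2}$.

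For the lower bound, consider the set of $x$ with $0<|x_i|<t_i$ for some $i$. The infeasible estimator never lies in it. Put $w_i=\min(1,t_i/(2m^{1/2}))$ and $w=\sum_iw_i$. The feasible estimator lies in the set if $\hat s\le1-1/(2m^{1/2})$ and $Z_i\in(t_i-w_i,t_i)$ for some $i$. These two events are independent, and the first has probability at least $c$.

Draw the $\mu_i$ independently and uniformly from $[t_i-3,t_i+3]$. Given $\varepsilon$, the second event has probability at least
\[
1-\exp\Bigl(-\frac16\sum_iw_i\mathbf 1(|\varepsilon_i|\le2)\Bigr)
\ge\bigl(1-\exp(-w/6)\bigr)\sum_i\frac{w_i}{w}\mathbf 1(|\varepsilon_i|\le2),
\]
by concavity. The expectation of the right-hand side is at least $c\min(1,\|t\|_1/m^{1/2})$. Some fixed $\mu$ does at least as well as the average. $\blacksquare$

\bigskip

The next lemma converts a change of $s$ into a deformation of the data. For the Lasso it rests on the correspondence between the data and the pair consisting of estimate and subgradient, which also underlies Zhou (2014) and Ewald and Schneider (2020). We write $\nabla$ for the Jacobian. Statements about Jacobians hold almost everywhere.

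\begin{lemma}\label{transport}
Let $e\in\{S,AS,L\}$. There are bi-Lipschitz bijections $\psi_s=\mathrm{id}+d_s$ of $\R^k$ with $T_s\circ\psi_s=T_1$, a vector field $v$, and a function $N:\R^k\to[0,k]$ with $EN(Z)\le C\tau$ for every $\mu$, such that with $w_s=d_s-hv$:

(i) $|v|_\Omega\le K^{1/2}$, $|d_s|_\Omega\le|h|K^{1/2}$, and $|w_s|_\Omega\le h^2K^{1/2}$;

(ii) $\tr((\nabla v)^2)\le N$ and $\tr((\nabla w_s)^2)\le Ch^4N$;

(iii) $\det\nabla\psi_s>0$, and $J_s=\tr\nabla d_s-\log\det\nabla\psi_s$ satisfies $0\le J_s\le CN(h^2+h-\log s)$;

(iv) $v$ is $1$-Lipschitz in a suitable norm, and the eigenvalues of $\nabla v$ lie in $[-1,1]$.
\end{lemma}

\textbf{Proof:} For $e\in\{S,L\}$ put $v=\mathrm{id}-T_1$ and $d_s=hv$. If $e=S$, then $v$ is the Euclidean projection onto $B$. If $e=L$, the optimality condition for $x=T_s(z)$ is that $\Omega(z-x)/s$ be a subgradient of $\sum_it_i|x_i|$ at $x$. It shows that $v$ is the projection onto $RB$ in the norm $|\cdot|_\Omega$. This gives (i).

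In both cases $\psi_s(z)=T_1(z)+sv(z)$ is mapped to $T_1(z)$ by $T_s$, and $\psi_s$ has the Lipschitz inverse $z\mapsto T_s(z)+(z-T_s(z))/s$. The Jacobian of a projection onto a closed convex set is self-adjoint in the corresponding inner product, with eigenvalues $\lambda\in[0,1]$. Take $N=\tr\nabla v$. Then (ii) and (iv) follow, and (iii) follows from $0\le h\lambda-\log(1+h\lambda)\le\lambda(h-\log s)$. If $e=S$, then $EN(Z)=\sum_iP(|Z_i|\le t_i)\le\|t\|_1$. If $e=L$, Gaussian integration by parts and $\Omega v\in B$ give $EN(Z)=E[v(Z)^\top\Omega\varepsilon]\le\|t\|_1$.

For $e=AS$ we work coordinatewise and drop the index. The functions $\psi_s$ and $v$ will be odd, and the auxiliary function $q$ even. On $[-t,t]$ put $\psi_s(z)=sz$, $v(z)=z$, and $q=1$. For $z>t$ put $u=(z-t^2/z)/(2t)$, so that $z=t(u+\sqrt{u^2+1})$, and let
\[
\psi_s(z)=t\bigl(u+\sqrt{u^2+s^2}\bigr),\qquad q=(1+u^2)^{-1/2},\qquad v(z)=tq.
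\]
These functions are continuous at $t$, and $T_s(\psi_s(z))=2tu=T_1(z)$. Moreover $|v|\le t$, $|d_s|\le|h|t$, and
\[
0\le\sqrt{u^2+s^2}-\sqrt{u^2+1}-hq\le h^2q/2,
\]
by convexity in $s$ and concavity of the square root. Hence the vectors $v$, $d_s$, and $w_s$ lie in $B$, $|h|B$, and $h^2B$, which proves (i).

For $z>t$, with $\omega(s)=u/\sqrt{u^2+s^2}$,
\[
\frac{d\psi_s}{dz}=\frac{1+\omega(s)}{1+\omega(1)}\in[1/2,2],\qquad
\frac{dv}{dz}=\frac{\omega'(1)}{1+\omega(1)}.
\]
For $s\ge1/2$, differentiation gives $|\omega'(s)|\le q$ and $|\omega''(s)|\le8q$. For $s<1/2$ we have $0\le\omega(s)-\omega(1)\le q^2$ and $|h|>1/2$. Thus, for all $s>0$, the derivatives of $v$, $d_s$, and $w_s$ with respect to $z$ are bounded in absolute value by $q$, $2|h|q$, and $Ch^2q$. On $(-t,t)$ they equal $1$, $h$, and $0$. So $\psi_s$ is a bi-Lipschitz bijection, and (ii)--(iv) hold with $N(z)=\sum_iq_i(z_i)^2$. Finally, $q\le\min(1,2t/|z|)$ gives $Eq_i(Z_i)^2\le8\phi(0)t_i$. $\blacksquare$

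\bigskip

\textbf{Proof of Theorem \ref{main}(a):} For a Lipschitz vector field $g$ put $\delta(g)=g(Z)^\top\Omega\varepsilon-\tr\nabla g(Z)$. The second-order Stein formula (Bellec and Zhang (2021), Theorem 2.1, applied to $R^{-1/2}\varepsilon$) states that
\[
E\delta(g)^2=E|g(Z)|_\Omega^2+E\tr\bigl((\nabla g(Z))^2\bigr).
\]
Lemma \ref{transport} therefore gives
\begin{equation}\label{div}
E\delta(v)^2\le C(K+\tau),\qquad E\delta(w_s)^2\le Ch^4(K+\tau).
\end{equation}

If $p$ is the density of $Z$, then $\psi_s^{-1}(Z)$ has density $(p\circ\psi_s)\det\nabla\psi_s$. Let $\ell_s$ be the ratio of this density to $p$, evaluated at $Z$. Then
\begin{equation}\label{loglik}
\log\ell_s=-h\delta(v)-\delta(w_s)-\tfrac12|d_s(Z)|_\Omega^2-J_s(Z),
\end{equation}
which is the finite-dimensional form of the formula of Ramer (1974). Since $T_{\hat s}(Z)=T_1(\psi_{\hat s}^{-1}(Z))$ and a map cannot increase total variation,
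\begin{equation}\label{dp}
\TV\bigl(T_{\hat s}(Z),T_1(Z)\bigr)\le E(1-E_{\hat s}\ell_{\hat s})_+.
\end{equation}
Now use $1-\ell\le-\log\ell$ inside $E_{\hat s}$. The right-hand side of (\ref{dp}) is at most
\[
|E\hat h|\,E|\delta(v)|+E|\delta(w_{\hat s})|+\tfrac12KE\hat h^2+EJ_{\hat s}(Z).
\]
Each of $|E\hat h|$, $E\hat h^2$, and $E(\hat h-\log\hat s)$ is $O(1/m)$. The bound now follows from (\ref{div}) and Lemma \ref{transport}(iii). If $\|t\|_2^2\ge k$, then $K\ge\max(1,\tau)$, which gives the last assertion. $\blacksquare$

\bigskip

\textbf{Proof of Theorem \ref{main}(b):} Let $b$ be a vertex of $B$ at which the maximum $K$ is attained. Put $v_0=b$ if $e=S$ and $v_0=Rb$ if $e=L$, so that $|v_0|_\Omega^2=K$. Take $\mu=\Lambda b$. For fixed $\varepsilon$ and $s$, the optimality conditions give $T_s(Z)=Z-sv_0$ for all large $\Lambda$. Apply the function $x\mapsto K^{-1/2}v_0^\top\Omega(x-\mu+v_0)$ to both estimators and let $\Lambda\to\infty$. With $W$ standard normal and independent of $\hat s$, we obtain
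\begin{equation}\label{shift}
\Delta_e\ge\TV(W-K^{1/2}\hat h,W)\ge Eg_0(K^{1/2}\hat h),
\end{equation}
where $g_0(x)=P(|W|\le1)-P(|W-x|\le1)$. The function $g_0$ is even, increases strictly in $|x|$, and equals $\phi(1)x^2+O(x^4)$. Hence $g_0(x)\ge c\min(1,x^2)$. Since $P(|\hat h|\ge m^{-1/2})\ge c$, the claim follows. $\blacksquare$

\bigskip

This argument does not work for adaptive soft-thresholding, whose shrinkage disappears at infinity. There we use a finite parameter and approximately invert the estimator.

\begin{lemma}\label{test}
Let $e=AS$, $\Lambda>1$, and $\lambda=K^{1/2}\Lambda/(\Lambda^2+1)$. There are a parameter $\mu$, a function $F:\R^k\to\R$, and a standard normal variable $W$ depending only on $Z$ with the following properties. The random function $G(r)=F(T_{\sqrt r}(Z))$, $r>0$, is nonincreasing and twice continuously differentiable, and
\[
|G'|\le C_\Lambda\lambda,\qquad |G''|\le\frac{C_\Lambda\lambda}{\Lambda^2},\qquad
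E|G'(1)+\lambda|\le\frac{C_\Lambda\lambda}{\Lambda t_*},
\]
\[
E\min(1,|G(1)-W|)\le C_\Lambda D^{1/2}\exp(-\Lambda^2t_*^2/C_\Lambda).
\]
The constant $C_\Lambda$ depends only on $\Lambda$ and can be taken absolute for $\Lambda\ge2$.
\end{lemma}

\textbf{Proof:} Let $b$ be a maximizing vertex, $a=\Omega b$, and $p_i=a_ib_i/K$. Shrinking $b_i$ cannot increase $b^\top\Omega b$, so $p_i\ge0$. Also $\sum_ip_i=1$. Put $\mu=\Lambda b$, $y_i=Z_i/\mu_i$, and $W=a^\top\varepsilon/K^{1/2}$. Then
\[
T_{\sqrt r}(Z)_i/\mu_i=u(y_i,r),\qquad u(y,r)=y\bigl(1-r/(\Lambda y)^2\bigr)_+.
\]
Let $u_0=u(1,1)=1-\Lambda^{-2}$. Choose a smooth nondecreasing function $\chi$ that is constant on $(-\infty,u_0/4]$, equals $u/2+(u^2/4+\Lambda^{-2})^{1/2}$ on $[u_0/2,\infty)$, and satisfies $|\chi'|,|\chi''|\le C_\Lambda$. It is obtained by multiplying the derivative of that expression by a cutoff and integrating. For a constant $c_0$ to be chosen, set
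\[
F(x)=K^{1/2}\Lambda\sum_ip_i\bigl(\chi(x_i/\mu_i)-1\bigr)-c_0.
\]
Then
\[
G'(r)=-\frac{K^{1/2}}{\Lambda}\sum_ip_i\frac{\chi'(u(y_i,r))}{y_i},\qquad
G''(r)=\frac{K^{1/2}}{\Lambda^3}\sum_ip_i\frac{\chi''(u(y_i,r))}{y_i^2},
\]
and only terms with $y_i\ge u_0/4$ contribute. As $K^{1/2}/\Lambda\le2\lambda$, this proves monotonicity and the first two bounds. The function $y\mapsto\chi'(u(y,1))/y$ is $C_\Lambda$-Lipschitz and equals $\Lambda^2/(\Lambda^2+1)$ at $y=1$. The third bound thus follows from $E|y_i-1|\le1/(\Lambda t_*)$.

The function $\chi_0(y)=\chi(u(y,1))-y$ is $C_\Lambda$-Lipschitz and vanishes for $|y-1|\le u_0/10$. We have
\[
G(1)=W+Q-c_0,\qquad Q=K^{1/2}\Lambda\sum_ip_i\chi_0(y_i).
\]
Let $\pi_0=\max_iP(|y_i-1|>u_0/10)\le2\exp(-\Lambda^2t_*^2u_0^2/200)$. Then $P(Q\ne0)\le k\pi_0$. Also, the Gaussian Poincar\'e inequality and $K=a^\top Ra$ give
\[
\operatorname{Var}Q\le\lambda_{\max}(R)K^{-1}\sum_ia_i^2E\chi_0'(y_i)^2\le C_\Lambda\cond(R)\pi_0.
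\]
Take $c_0=0$ if $k\le\cond(R)$, and $c_0=EQ$ otherwise. In either case $E\min(1,|Q-c_0|)\le C_\Lambda(D\pi_0)^{1/2}$. $\blacksquare$

\bigskip

\textbf{Proof of Theorem \ref{main}(c):} Let $f:\R\to[0,1]$ have three bounded derivatives. By Lemma \ref{test},
\begin{equation}\label{taylor}
|G(V)-G(1)-G'(1)(V-1)|\le C_\Lambda\lambda\Lambda^{-2}(V-1)^2.
\end{equation}
The variable $V-1$ is independent of $Z$ and has mean $0$, variance $2/m$, and third absolute moment $O(m^{-3/2})$. Expanding $f$ gives
\[
Ef(G(V))-Ef(G(1))=\frac1mE\bigl[f''(G(1))G'(1)^2\bigr]+O\Bigl(\frac{\lambda^3}{m^{3/2}}+\frac{\lambda}{\Lambda^2m}\Bigr).
\]
The remaining bounds of the lemma, together with $\lambda\Lambda^2\ge\Lambda t_*/2$, now yield
\begin{equation}\label{ASlower}
\Delta_{AS}\ge\frac{\lambda^2}{m}\Bigl\{Ef''(W)-C_{f,\Lambda}\Bigl(\frac{\lambda}{m^{1/2}}+\frac1{\Lambda t_*}+D^{1/2}\exp(-\Lambda^2t_*^2/C_\Lambda)\Bigr)\Bigr\},
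\end{equation}
where $C_{f,\Lambda}$ depends only on $f$ if $\Lambda\ge2$. Take $f=(1-\cos)/2$, for which $Ef''(W)>0$, and
\[
\Lambda=C_0\max\bigl(1,(K/m)^{1/2},(\log(2D))^{1/2}/t_*\bigr).
\]
If the absolute constant $C_0$ is large enough, the expression in braces is at least $Ef''(W)/2$. Hence $\Delta_{AS}\ge cK/(\Lambda^2m)$, as claimed. $\blacksquare$

\subsection{Proofs for Section \ref{LS}}\label{pLS}

\textbf{Proof of Corollary \ref{iff}:} Part (a) follows from Theorem \ref{hard}. In part (b), $K\ge kt_*^2$ implies $\tau+1=O(K)$, so Theorem \ref{main} applies in both directions. $\blacksquare$

\bigskip

\textbf{Proof of Theorem \ref{exact}:} In all cases $K/k\to\infty$. Put $\gamma=K/(2m)$. Passing to subsequences, we may assume $\gamma\to\gamma_0\in[0,\infty]$. If $\gamma_0<\infty$, then $m\to\infty$, and $\Gamma=(2m)^{1/2}\hat h$ converges in distribution to a standard normal variable $\Gamma_0$.

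\emph{Lower bound for $e\in\{S,L\}$.} We use (\ref{shift}), where $K^{1/2}\hat h=\gamma^{1/2}\Gamma$. If $\gamma_0=0$, the expansion of $g_0$ gives $\Delta_e\ge(\phi(1)+o(1))\gamma$. If $0<\gamma_0<\infty$, lower semicontinuity of $\TV$ under weak convergence gives $\liminf\Delta_e\ge\Psi(\gamma_0)$. If $\gamma_0=\infty$, then $|K^{1/2}\hat h|\to\infty$ in probability, so $\Delta_e\to1$.

\emph{Lower bound for $e=AS$.} Fix $\Lambda>1$ in Lemma \ref{test}. Then $G(1)-W\to0$ and $G'(1)/\lambda\to-1$ in probability. Moreover $2\lambda^2/m=\vartheta\gamma$, where $\vartheta=(2\Lambda/(\Lambda^2+1))^2$ tends to $1$ as $\Lambda\downarrow1$.

If $\gamma_0=0$, then (\ref{ASlower}) gives
\[
\liminf\Delta_{AS}/\gamma\ge\tfrac12\vartheta Ef''(W)=\tfrac12\vartheta E[f(W)(W^2-1)].
\]
Let $f$ approach the indicator of $\{|x|>1\}$ and let $\Lambda\downarrow1$. The bound tends to $\phi(1)$.

If $0<\gamma_0<\infty$, then (\ref{taylor}) shows that $G(V)$ converges in distribution to $N(0,1+\vartheta\gamma_0)$. Hence $\liminf\Delta_{AS}\ge\Psi(\vartheta\gamma_0)$, and we let $\Lambda\downarrow1$.

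If $\gamma_0=\infty$, then for every fixed $M>0$ we have $G(1\pm M/\lambda)=W\mp M+o_P(1)$ and $P(|V-1|>M/\lambda)\to1$. As $G$ is monotone, $|G(V)|\to\infty$ in probability, and $\Delta_{AS}\to1$.

\emph{Upper bound.} We may assume $\gamma_0<\infty$. Take any sequence of parameters $\mu$. With $v$ from Lemma \ref{transport}, put
\[
U=-\delta(v)/K^{1/2},\qquad A=|v(Z)|_\Omega^2/K\in[0,1].
\]
By (\ref{div}) we may assume that $(U,A)$ converges in distribution to some $(U_0,A_0)$. The variable $U_0$ need not be normal, but it can be completed to a normal variable, as we now show.

Fix $a\in\R$. By Lemma \ref{transport}(iv), $\mathrm{id}+aK^{-1/2}v$ is eventually a bi-Lipschitz bijection. The change of variables that led to (\ref{loglik}) gives
\[
E\exp(aU-a^2A/2-J)=1,\qquad\text{where }0\le J\le a^2k/K\to0.
\]
Here we used $0\le x-\log(1+x)\le x^2$ for $|x|\le1/2$. Let $\zeta$ be an independent standard normal variable. It follows that $E\exp\{a(U+(1-A)^{1/2}\zeta)\}\to\exp(a^2/2)$ for every $a$. Consequently
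\begin{equation}\label{completion}
W_0=U_0+(1-A_0)^{1/2}\zeta\sim N(0,1).
\end{equation}

Next, (\ref{div}), (\ref{loglik}), and Lemma \ref{transport} give
\begin{equation}\label{laq}
\log\ell_{\hat s}=\gamma^{1/2}\Gamma U-\tfrac12\gamma\Gamma^2A+\mathcal R,\qquad
E|\mathcal R|\le C\Bigl(\frac{K^{1/2}}m+\frac{K}{m^{3/2}}+\frac km\Bigr)=o(\gamma).
\end{equation}
We pass to the limit by the following form of Fatou's lemma. Suppose $Q_n\ge0$ and $Q_n-g(U,A,\Gamma)\to0$ in probability, where $g\ge0$ is continuous. Then, for continuous $j$ on $[0,1]$,
\begin{equation}\label{fatou}
\limsup E\bigl(j(A)-E_{\hat s}Q_n\bigr)_+\le E\bigl(j(A_0)-E_{\Gamma_0}g(U_0,A_0,\Gamma_0)\bigr)_+.
\end{equation}
Indeed, replacing $Q_n$ by $\min(Q_n,M)$ can only increase the left-hand side. By bounded convergence, the latter variable may in turn be replaced by $\min(g(U,A,\Gamma),M)$. The function $E\min(g(u,a,\Gamma),M)$ converges locally uniformly in $(u,a)$. We may therefore let $n\to\infty$ and then $M\to\infty$.

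If $\gamma_0>0$, apply (\ref{fatou}) with $Q_n=\ell_{\hat s}$ and $j=1$. Since $\exp(aU_0-a^2A_0/2)=E_\zeta\exp(aW_0-a^2/2)$, Jensen's inequality and (\ref{completion}) give
\[
\limsup E(1-E_{\hat s}\ell_{\hat s})_+\le
E\Bigl(1-E_{\Gamma_0}\exp\bigl(\gamma_0^{1/2}\Gamma_0W_0-\gamma_0\Gamma_0^2/2\bigr)\Bigr)_+=\Psi(\gamma_0).
\]
The equality holds because the inner expectation is the likelihood ratio of $N(0,1+\gamma_0)$ to $N(0,1)$ at $W_0$.

If $\gamma_0=0$, take $Q_n=(\ell_{\hat s}-1-\log\ell_{\hat s})/\gamma\ge0$. By (\ref{laq}), $Q_n-\Gamma^2U^2/2\to0$ in probability. Since $E\Gamma/\gamma^{1/2}=O(K^{-1/2})$ and $E\Gamma^2\to1$, the difference between $(1-E_{\hat s}\ell_{\hat s})/\gamma$ and $A/2-E_{\hat s}Q_n$ tends to zero in $L_1$. Now (\ref{fatou}), the identity $A_0-U_0^2=E_\zeta(1-W_0^2)$, and Jensen's inequality give
\[
\limsup\gamma^{-1}E(1-E_{\hat s}\ell_{\hat s})_+\le\tfrac12E(A_0-U_0^2)_+\le\tfrac12E(1-W_0^2)_+=\phi(1).
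\]
The sequence of parameters was arbitrary, so (\ref{dp}) completes the proof. $\blacksquare$

\subsection{Proofs for Section \ref{AL}}

Constants may now depend on $k$ and on an upper bound for $\cond(R)$. Put $\bar Z=Z/t\sim N(\nu,R/t^2)$, where $\nu=\mu/t$, and
\[
A_r(y)=\argmin_x\Bigl\{\tfrac12|y-x|_\Omega^2+r\sum_i|x_i|/|y_i|\Bigr\}.
\]
Then $T_{AL,s}(Z)=tA_{s^2}(\bar Z)$.

The next proof integrates by parts away from the set where a Jacobian degenerates. This is a familiar method for comparing image measures; see Nourdin and Poly (2013) and, for recent bounds for Sobolev maps, Kosov and Zhukova (2026). The degenerate set is controlled by an elementary version of the estimate of Wegner (1981) for matrices with random diagonal.

\begin{lemma}\label{holder}
Let $t\ge1$, $\rho\ge0$, $O=\{y:|y-\nu|_\Omega\ge\rho\}$, and $\Theta=t\exp(-t^2\rho^2/4)$. For all $r_1>0$ and all Borel sets $\mathcal E$,
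\[
\bigl|P(A_{r_1}(\bar Z)\in\mathcal E,\bar Z\in O)-P(A_1(\bar Z)\in\mathcal E,\bar Z\in O)\bigr|\le C\Theta|r_1-1|^{1/2}.
\]
\end{lemma}

\textbf{Proof:} On $O$, the density $p$ of $\bar Z$ is at most $2^{k/2}\exp(-t^2\rho^2/4)$ times the $N(\nu,2R/t^2)$ density. The one-dimensional conditional densities of the latter are at most $Ct$. Hence
\begin{equation}\label{slice}
P(\bar Z\in O)\le C\Theta,\qquad \int\sup_{y_i}(p\mathbf 1_O)(y)\,dy_{-i}\le C\Theta\quad\text{for every }i.
\end{equation}
Put $\alpha=|r_1-1|^{1/2}>0$. By the first bound we may assume that $\alpha$ is smaller than a suitable constant. Below, $r$ lies between $1$ and $r_1$, so $r\in[1/2,2]$.

\emph{Step 1: Regularity.} Let $x=A_r(y)$. Comparison with the candidate $y$ gives $|y-x|_\Omega^2\le2rk$; compare Amann and Schneider (2023). Thus $\|\Omega(y-x)\|_\infty\le C_1$. The optimality conditions are
\begin{equation}\label{kkt}
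(\Omega(y-x))_i=r\sign(x_i)/|y_i|\ \text{ if }x_i\ne0,\qquad
|(\Omega(y-x))_i|\le r/|y_i|\ \text{ if }x_i=0.
\end{equation}
They show that $1/|y_i|\le2C_1$ whenever $x_i\ne0$. They also show that $x$ is unchanged if each weight $1/|y_i|$ is replaced by $\min(1/|y_i|,2C_1)$. These truncated weights are bounded and Lipschitz. By strong convexity, $(r,y)\mapsto A_r(y)$ is therefore Lipschitz.

\emph{Step 2: The degenerate set.} We ignore the null set of points $y$ with a zero coordinate. For nonempty $I\subseteq\{1,\dots,k\}$ and $\varsigma\in\{-1,1\}^I$, let
\[
M_r(y)=\Omega_{II}+r\diag(\varsigma_i/y_i^2)_{i\in I}.
\]
Let $\mathcal D$ be the set of $y$ for which some $M_1(y)$ has an eigenvalue in $(-\alpha,\alpha)$. We claim that
\begin{equation}\label{wegner}
P(\bar Z\in O\cap\mathcal D)\le C\Theta\alpha.
\end{equation}

Suppose $M_1(y)u=\lambda u$ with $\|u\|_2=1$ and $|\lambda|<\alpha\le\lambda_{\min}(\Omega)/2$. Multiplication by $u^\top$ shows that $u_i^2/y_i^2\ge\lambda_{\min}(\Omega)/(2k)$ for some $i$. The $i$-th row of the eigenvalue equation gives $|u_i|/y_i^2\le C$. For this $i$ we thus have $|u_i|\ge c$ and $|y_i|\le C$.

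Fix $I$, $\varsigma$, $i$, and $y_{-i}$. Let $y_i$ and $y_i^*$ be two values with these properties, with eigenpairs $(\lambda,u)$ and $(\lambda^*,u^*)$. By symmetry of the matrices,
\[
\varsigma_i\bigl(y_i^{-2}-(y_i^*)^{-2}\bigr)u_iu_i^*=(\lambda-\lambda^*)u^\top u^*.
\]
Hence $|y_i^{-2}-(y_i^*)^{-2}|\le C\alpha$, and so $\bigl||y_i|-|y_i^*|\bigr|\le C\alpha$. The values in question therefore form a set of Lebesgue measure at most $C\alpha$. Using (\ref{slice}) and summing over $I$, $\varsigma$, and $i$ proves (\ref{wegner}).

Outside $\mathcal D$, the identity $M_r=rM_1+(1-r)\Omega_{II}$ and $|r-1|\le\alpha^2$ give $\|M_r^{-1}\|\le2/\alpha$, provided $\alpha$ is small.

\emph{Step 3: Integration by parts.} By (\ref{kkt}) and the Tarski--Seidenberg theorem (Bochnak, Coste, and Roy (1998)), the sets of $(r,y)$ on which $g=\sign A_r(y)$ takes a given value are semialgebraic. Thus $g$ is locally constant outside a null set. At a point where it is locally constant, let $I$ be its support, $\varsigma_i=g_i\sign(y_i)$, and $q=(g_i/|y_i|)_{i\in I}$. Then $x=A_r(y)$ satisfies $\Omega_{II}x_I=(\Omega y)_I-rq$, so that
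\[
\Omega_{II}\,\partial_rx_I=-q,\qquad \Omega_{II}\,\partial x_I/\partial y_I=M_r(y).
\]
For $y\in O\setminus\mathcal D$ define $w(r,y)$ by $w_I=-M_r(y)^{-1}q$ and $w_i=0$ for $i\notin I$. Put $w=0$ for all other $y$. Then $\|w\|_\infty\le C/\alpha$, and $\partial_rA_r=(\nabla_yA_r)w$ almost everywhere on $O\setminus\mathcal D$.

Let $f:\R^k\to[0,1]$ be smooth with bounded gradient, and let $F_r=f\circ A_r$. Then
\begin{equation}\label{ibp}
\int_{O\setminus\mathcal D}(F_{r_1}-F_1)p\,dy=\int_1^{r_1}\sum_i\int w_i\,(\partial_iF_r)\,p\,dy\,dr.
\end{equation}
Write $w_i=\int_0^{C/\alpha}\{\mathbf 1(w_i>a)-\mathbf 1(w_i<-a)\}\,da$. The conditions $\pm w_i>a$ are semialgebraic jointly in $(y,r,a,\alpha,\rho,\nu,\Omega)$, with a description that depends only on $k$. On every line parallel to the $i$-th axis they therefore define a union of at most $C$ intervals, all contained in $O$. On such an interval $\mathcal I$, integration by parts and unimodality of $p$ along the line give
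\[
\Bigl|\int_{\mathcal I}(\partial_iF_r)\,p\,dy_i\Bigr|\le4\sup_{\mathcal I}p.
\]
By (\ref{slice}), the absolute value of (\ref{ibp}) is at most $\alpha^2\cdot C\Theta/\alpha$. Adding (\ref{wegner}) gives $|\int_O(F_{r_1}-F_1)p\,dy|\le C\Theta\alpha$. The bound does not depend on $f$, so it extends to indicators of Borel sets by approximation. $\blacksquare$

\bigskip

\textbf{Proof of Theorem \ref{alasso}:} (a) Lemma \ref{holder} with $\rho=0$ gives $\Delta_{AL}\le CtE|V-1|^{1/2}\le Ct/m^{1/4}$.

(b) Put $\beta=3/(k-1)\le0.3$ and $a=(1-3\beta/2)^{1/2}$, so that $0.55\le a^2<1$. We take $\nu=(a,1,\dots,1)^\top$. For $(r,y)$ near $(1,\nu)$, the vector $x=A_r(y)$ is given by
\begin{equation}\label{local}
x_1=y_1+\frac r{y_1}-r\beta\sum_{j\ge2}\frac1{y_j},\qquad
x_j=y_j-\frac r{y_j}+\frac{r\beta}{y_1}\quad(j\ge2).
\end{equation}
Indeed, at $(1,\nu)$ these expressions equal $a+1/a-3<0$ and $\beta/a>0$, so (\ref{kkt}) holds nearby with sign vector $(-1,1,\dots,1)$. Solving the equations with $j\ge2$ for $r/y_j$ gives $x_1=G(y_1,x_{-1},r)$, where now
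\[
G(y_1,x_{-1},r)=y_1+\frac{ra^2}{y_1}+\beta\sum_{j\ge2}\Bigl\{\frac{x_j}2-\Bigl(\frac{(x_j-r\beta/y_1)^2}4+r\Bigr)^{1/2}\Bigr\}.
\]
At the base point $y_1=a$, $x_j=\beta/a$, $r=1$,
\[
\partial_{y_1}G=0,\qquad \partial_{y_1}^2G=\frac2a-\frac{3\beta^2}{4a^4}>0,\qquad \partial_rG=a-\frac32<0.
\]
By continuity and the implicit function theorem, there are an interval $\mathcal I$ around $a$ and an open neighborhood $\mathcal N$ of $(\beta/a,\dots,\beta/a)$ with the following properties. On $\mathcal I\times\mathcal N$, and for $r$ near $1$, we have $c\le\partial_{y_1}^2G\le C$ and $\partial_rG\le-c$. Moreover, $G(\cdot,x_{-1},1)$ attains its minimum over $\mathcal I$ at an interior point $y^*(x_{-1})$, and $y^*$ is smooth and Lipschitz on $\mathcal N$.

Choose $\rho,\alpha_0>0$ so small that (\ref{local}) and these derivative bounds apply, with $y_1\in\mathcal I$ and $x_{-1}\in\mathcal N$, whenever $|y-\nu|_\Omega<\rho$ and $|r-1|\le\alpha_0^2$. Consider the set
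\[
\mathcal E=\{x:\ x_{-1}\in\mathcal N,\ x_1<G(y^*(x_{-1}),x_{-1},1)\}.
\]
If $|y-\nu|_\Omega<\rho$, then $A_1(y)\notin\mathcal E$. On the other hand, for such $y$, for $r=1+\alpha^2$ with $0<\alpha\le\alpha_0$, and for $x=A_r(y)$,
\[
x_1-G(y^*(x_{-1}),x_{-1},1)\le C\bigl(y_1-y^*(x_{-1})\bigr)^2-c\alpha^2.
\]
The quantity $y_1-y^*(x_{-1})$ differs by $O(\alpha^2)$ from $\kappa(y)=y_1-y^*(A_1(y)_{-1})$. After decreasing $\alpha_0$, we conclude that $A_r(y)\in\mathcal E$ whenever $|y-\nu|_\Omega<\rho$ and $|\kappa(y)|\le c\alpha$.

The map $y\mapsto(\kappa(y),A_1(y)_{-1}-A_1(\nu)_{-1})$ sends $\nu$ to $0$ and has Jacobian determinant $2^{k-1}$ there. For large $t$ and small $c$, consider the local preimage of the box with half-widths $c\min(\alpha,1/t)$ in the first coordinate and $c/t$ in the others. It lies in $\{|y-\nu|_\Omega\le1/t\}$, where the density of $\bar Z$ is at least $ct^k$. Its volume is at least $c\min(\alpha,1/t)t^{1-k}$. Hence
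\[
P\bigl(A_r(\bar Z)\in\mathcal E,\ |\bar Z-\nu|_\Omega<\rho\bigr)\ge c\min(1,t\alpha).
\]
The event $\alpha_0^2/2\le m^{1/2}(V-1)\le\alpha_0^2$ has probability at least $c$, uniformly in $m$. We use the last display on this event, and Lemma \ref{holder} for the contribution of $\{|\bar Z-\nu|_\Omega\ge\rho\}$. This gives
\[
P(A_V(\bar Z)\in\mathcal E)-P(A_1(\bar Z)\in\mathcal E)\ge c\min(1,tm^{-1/4})-Ct\exp(-t^2\rho^2/4)\,m^{-1/4}.
\]
Since $m^{-1/4}\le\min(1,tm^{-1/4})$, the second term is at most half the first for all $m$ once $t\ge t_0$. $\blacksquare$

\section{References}

\noindent Amann, N. \& U. Schneider (2023): Uniform asymptotics and confidence regions based on the adaptive Lasso with partially consistent tuning. \emph{Econometric Theory} 39. arXiv:1810.02665.

\noindent Bellec, P. C. \& C.-H. Zhang (2021): Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics} 49. arXiv:1811.04121.

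\noindent Bochnak, J., Coste, M. \& M.-F. Roy (1998): \emph{Real Algebraic Geometry}. Springer, Berlin.

\noindent Celentano, M., Montanari, A. \& Y. Wei (2023): The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Annals of Statistics} 51. arXiv:2007.13716.

\noindent Ewald, K. \& U. Schneider (2018): Uniformly valid confidence sets based on the Lasso. \emph{Electronic Journal of Statistics} 12. arXiv:1507.05315.

\noindent Ewald, K. \& U. Schneider (2020): On the distribution, model selection properties and uniqueness of the Lasso estimator in low and high dimensions. \emph{Electronic Journal of Statistics} 14. arXiv:1708.09608.

\noindent Kosov, E. \& A. Zhukova (2026): Estimates of the total variation distance between laws of Sobolev mappings on Gaussian spaces. arXiv:2607.25645.

\noindent Leeb, H. (2006): The distribution of a linear predictor after model selection: unconditional finite-sample distributions and asymptotic approximations. \emph{IMS Lecture Notes--Monograph Series} 49. arXiv:math/0611186.

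\noindent Leeb, H. \& B. M. P\"otscher (2003): The finite-sample distribution of post-model-selection estimators and uniform versus nonuniform approximations. \emph{Econometric Theory} 19, 100--142.

\noindent Miolane, L. \& A. Montanari (2021): The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Annals of Statistics} 49. arXiv:1811.01212.

\noindent Nourdin, I. \& G. Poly (2013): Convergence in total variation on Wiener chaos. \emph{Stochastic Processes and their Applications} 123, 651--674.

\noindent P\"otscher, B. M. \& H. Leeb (2009): On the distribution of penalized maximum likelihood estimators: the LASSO, SCAD, and thresholding. \emph{Journal of Multivariate Analysis} 100, 2065--2082.

\noindent P\"otscher, B. M. \& U. Schneider (2009): On the distribution of the adaptive LASSO estimator. \emph{Journal of Statistical Planning and Inference} 139, 2775--2790.

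\noindent P\"otscher, B. M. \& U. Schneider (2011): Distributional results for thresholding estimators in high-dimensional Gaussian regression models. \emph{Electronic Journal of Statistics} 5. arXiv:1106.6002.

\noindent Ramer, R. (1974): On nonlinear transformations of Gaussian measures. \emph{Journal of Functional Analysis} 15, 166--187.

\noindent Schneider, U. (2016): Confidence sets based on thresholding estimators in high-dimensional Gaussian regression models. \emph{Econometric Reviews} 35. arXiv:1308.3201.

\noindent Tibshirani, R. (1996): Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society Series B} 58, 267--288.

\noindent Wegner, F. (1981): Bounds on the density of states in disordered systems. \emph{Zeitschrift f\"ur Physik B} 44, 9--15.

\noindent Zhou, Q. (2014): Monte Carlo simulation for Lasso-type problems by estimator augmentation. \emph{Journal of the American Statistical Association} 109, 1495--1516.

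\noindent Zou, H. (2006): The adaptive lasso and its oracle properties. \emph{Journal of the American Statistical Association} 101, 1418--1429.

\appendix

\section{Appendix}

\begin{lemma}\label{chi}
Let $mV\sim\chi_m^2$, $\hat s=V^{1/2}$, and $\hat h=\hat s-1$.

(a) $EV=1$, $E(V-1)^2=2/m$, $E(V-1)^4\le60/m^2$, $|\hat h|\le|V-1|$, $E\hat h=-E\hat h^2/2$, and $-E\log\hat s\le1/m$.

(b) As $m\to\infty$, both $(m/2)^{1/2}(V-1)$ and $(2m)^{1/2}\hat h$ converge in distribution to $N(0,1)$, and $2mE\hat h^2\to1$.

(c) Let $Q_m$ be $m^{1/2}\hat h$ or $m^{1/2}(V-1)$. Then $\inf_mP(Q_m\in\mathcal I)>0$ for every nondegenerate interval $\mathcal I\subseteq(-1,\infty)$, and $\sup_mP(|Q_m|\le a)\to0$ as $a\downarrow0$.
\end{lemma}

\textbf{Proof:} The moments of $V$ follow from those of the chi-square distribution; the fourth central moment is $12(m+4)/m^3$. The assertions about $\hat h$ in (a) follow from $V-1=\hat h(1+\hat s)=2\hat h+\hat h^2$. With $\psi$ the digamma function, $-2E\log\hat s=\log(m/2)-\psi(m/2)\le2/m$. Part (b) follows from the central limit theorem and the delta method, with uniform integrability supplied by the fourth moments in (a). Part (c) follows from (b), because the normal limit and each $Q_m$ have densities that are positive on $(-1,\infty)$. $\blacksquare$

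\end{document}
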